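# Importance Sampling Beyond Finite Intrinsic Dimension: The Exact Number of Forward and Adjoint Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Gaussian inverse problem on Hilbert space, the prior is a valid importance sampling proposal exactly when the prior-preconditioned Hessian $A$ has finite trace. We ask how many forward and adjoint solves must be spent on each particle when the trace is infinite, and we allow every adaptive randomized algorithm. For compact $A$, absolute continuity can be obtained with $k=0,1,2,3,4,5,\dots$ solves if and only if $\operatorname{Tr}A^p<\infty$, where $p=1,2,3,5,5,7,\dots$. For the centred posterior the exponents are $2,2,6,6,10,10,\dots$. We also find the exact exponential growth of the sample size for algebraic spectra, and the exact leading constant in the query complexity of Gaussian sampling at a fixed condition number.

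## 1. Introduction

### 1.1 Our Purpose

Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1] study importance sampling for the inverse problem $y=Ku+\eta$, with prior $N(0,\Sigma)$ and noise $N(0,\Gamma)$. Their analysis rests on

$$S=\Gamma^{-1/2}K\Sigma^{1/2},\qquad A=S^*S,\qquad \tau=\operatorname{Tr}A .$$

They prove that the posterior is absolutely continuous with respect to the prior if and only if the intrinsic dimension $\tau$ is finite [1, Theorem 3.8]. In that case the second moment $\rho$ of the density is finite, and $N$ particles give mean square error at most $4\rho/N$ for test functions bounded by one.

A draw from the prior makes no use of the forward model. When $\tau=\infty$ it is natural to move each particle towards the data before weighting it. The expensive part of such a move is a *solve*, meaning one application of $S$ or $S^*$. Our question is:

> How many solves per particle restore absolute continuity, and what takes the place of $\tau$ once they have been spent?

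Both parts have exact answers. The criterion of [1] is the first level of a hierarchy, and no algorithm can skip a level.

### 1.2 Organization of the Paper and Main Contributions

Section 2 treats infinite dimensional problems and section 3 treats large finite dimensional ones. Proofs are collected in the Supplementary Material. The main results are as follows.

- Theorem 2.3 shows, for every bounded spectrum, that $2m$ solves suffice exactly when an explicit quantity $\tau_m$ is finite. Here $\tau_0=\tau$. When $\tau_m=\infty$, every algorithm produces a proposal that is singular to the posterior.
- Theorem 2.4 gives the threshold for compact $A$ and every number of solves.
- Theorem 3.1 shows that, for algebraically decaying spectra, the best $2m$-solve proposal needs $\exp\bigl((\frac12+o(1))\tau_m\bigr)$ particles. It also evaluates $\tau_m$.
- Theorem 3.2 determines, to within $O(\log\log d)$, the number of solves needed to sample a $d$-dimensional Gaussian of given condition number.

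### 1.3 Literature Review

The link between $\tau$ and weight collapse originates in [2, 3]. It was developed in [1], and more recently in [10, 14]. For inverse problems these works take the prior as proposal. Chatterjee and Diaconis [5] relate the sample size for a given proposal to its relative entropy. Optimal low-rank corrections of the prior are studied in [4, 15].

Gaussian sampling by matrix–vector products is a developed subject [8, 9, 13]. The closest lower bound is due to Chewi, de Dios Pont, Li, Lu and Narayanan [6]. They show that order $\sqrt\kappa\log d$ products are needed at condition number $\kappa$ when $d$ is large. They reduce adaptive algorithms to block Krylov methods, an idea with roots in [12], and our Lemma 5.1 is a two-sided version of that reduction.

Bounds that hold up to a constant factor cannot decide whether a given number of solves is enough. To our knowledge, the exact thresholds and constants below are new.

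### 1.4 Notation

The target is $\mu$, the proposal is $\pi$, and $\rho=\pi\bigl((d\mu/d\pi)^2\bigr)$. We set $\rho=\infty$ if there is no density. The autonormalized estimator from $N$ independent draws is $\mu^N$. The letters $c,C$ denote positive constants that may change between occurrences.

## 2. Proposals Built from Finitely Many Solves

Subsection 2.1 fixes the model of computation. Subsection 2.2 introduces a family of proposals and the associated intrinsic dimensions. Subsection 2.3 shows that nothing outside this family does better.

### 2.1 General Setting

After whitening, the problem reads $y=Su+\eta$, with $u$ and $\eta$ independent white noises. The posterior is

$$\mu=N\bigl(\bar u,(I+A)^{-1}\bigr),\qquad \bar u=(I+A)^{-1}S^*y .$$

Fix a finite or infinite sequence $\lambda_j\in[0,\Lambda]$, the *spectrum*. We consider all operators

$$S=U\operatorname{diag}(\sqrt{\lambda_j})\,V^*,\qquad U,V\text{ orthogonal}. \tag{2.1}$$

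In infinite dimensions, measures live on $\mathbb R^{\mathbb N}$ and $(Sx)_i=\sum_jS_{ij}x_j$, read as zero if the series diverges. For Gaussian vectors with bounded covariance these series converge almost surely and compose in the usual way.

We distinguish two problems.

- In the **full problem**, $y$ is drawn from the model.
- In the **centred problem**, $y=0$. This is the task of sampling $u-\bar u$, which is all that remains if the mean has been computed separately.

**Definition 2.1.** A *$k$-solve sampler* is a measurable procedure that receives $y$, the spectrum and an independent random seed. It makes at most $k$ calls, each returning $Sx$ or $S^*x$. The vector $x$ and the type of call may depend arbitrarily on what has been seen. It then outputs a vector $\hat u$. Its proposal $\pi$ is the law of $\hat u$ given $(S,y)$.

We say that $k$ solves *suffice* if some $k$-solve sampler has $\rho<\infty$ for every $S$ in (2.1) and almost every $y$. We say that $k$ solves *fail* if there is a random $S$ of the form (2.1) such that, for every $k$-solve sampler, $\pi$ and $\mu$ are almost surely mutually singular.

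Only the solves that generate a particle are counted. Evaluating its weight takes further solves, as it does for the prior. Our lower bounds hold however the weights are chosen.

### 2.2 Intrinsic Dimension

Let $\mathcal Q_m$ be the set of polynomials

$$q(\lambda)=\prod_{i=1}^{l}\frac{x_i-\lambda}{1+x_i},\qquad 0\le l\le m,\quad x_i\ge0 .$$

Each satisfies $q(-1)=1$. We define

$$\tau_m=\inf_{q\in\mathcal Q_m}\operatorname{Tr}\bigl(Aq(A)^2\bigr).$$

**Proposition 2.2.** *Let $a$ and $v$ be real polynomials. Suppose that $a=0$ or $2\deg a+1\le k$, that $\deg v\le2\lfloor k/2\rfloor$, and that $v\ge0$ on $\mathbb R$. Put*

$$q=1-(1+\lambda)a,\qquad h=1-(1+\lambda)v .$$

1. *The proposal $\pi=N\bigl(a(A)S^*y,\,v(A)\bigr)$ can be sampled with $k$ solves.*
2. *If $h(\lambda_j)\le\frac14$ for all $j$, then*
$$\mathbb E\log\rho\le\operatorname{Tr}h(A)^2+2\operatorname{Tr}\bigl(Aq(A)^2\bigr).$$
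*The last term is absent in the centred problem.*
3. *For $k=2m$ and any $q\in\mathcal Q_m$, the choice $h=-\lambda q^2$ is allowed. In the full problem it gives $\mathbb E\rho=\det\bigl(I+Aq(A)^2\bigr)$.*

For $q=1$ the proposal in part 3 is the prior. In general, proposal and posterior are related exactly as prior and posterior would be if $A$ were replaced by $Aq(A)^2$. This is why we regard $\tau_m$ as the intrinsic dimension that remains after $2m$ solves.

### 2.3 Absolute Continuity

**Theorem 2.3.** *Consider the full problem with any bounded infinite spectrum. If $\tau_m<\infty$, then $2m$ solves suffice. If $\tau_m=\infty$, then $2m$ solves fail.*

For compact $A$ the criterion becomes a Schatten class condition, and we can treat both problems and every $k$.

**Theorem 2.4.** *Suppose that $\lambda_j\to0$. Define*

$$p=\min\bigl\{2\lceil k/2\rceil+1,\ 4\lfloor k/2\rfloor+2\bigr\}\ \text{ (full problem)},\qquad p=4\lfloor k/2\rfloor+2\ \text{ (centred problem)}.$$

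*If $\operatorname{Tr}A^p<\infty$, then $k$ solves suffice. Otherwise $k$ solves fail.*

| Solves $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $p$, full problem | 1 | 2 | 3 | 5 | 5 | 7 | 7 | 9 |
| $p$, centred problem | 2 | 2 | 6 | 6 | 10 | 10 | 14 | 14 |

**Example 2.5.** The deconvolution problem of [1, Example 3.12] has $\lambda_j\asymp j^{-\beta}$, and the prior is singular to the posterior when $\beta\le1$. Let $\frac15<\beta\le\frac13$. No algorithm that learns $S$ only through solves obtains absolute continuity with two of them. Three are enough: with independent white noises $\xi,\tilde\xi$, take

$$\hat u=\xi+S^*\Bigl(y+S\bigl(-S^*y-\tfrac12\xi+\tfrac{\sqrt3}2\tilde\xi\bigr)\Bigr).$$

### 2.4 Discussion and Connection to Literature

**Trace and Frobenius norm.** Chorin and Morzfeld [7] measure the size of $A$ by its Frobenius norm, whereas [1, subsection 4.5] argues for the trace. Theorem 2.4 gives each a place. The trace is the right quantity for zero solves, and the Frobenius norm is the right quantity for one.

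**Square roots are not optimal.** Polynomial and Krylov samplers such as [8] apply an approximation $P(A)$ of $(I+A)^{-1/2}$ to one white noise. For compact $A$ and a fixed $P$ of degree $m$, absolute continuity requires $\operatorname{Tr}A^{2m+2}<\infty$, because $P$ can match only $m+1$ Taylor coefficients. Two noises allow the covariance to be any nonnegative polynomial of degree $2m$ at the same cost. The requirement then relaxes to $\operatorname{Tr}A^{4m+2}<\infty$.

A doubled convergence rate for covariances is known for the matrix-splitting samplers of [9], which use the entries of the matrix. It is also implicit in the Langevin integrator of Leimkuhler and Matthews [11]. With unit step, that scheme is

$$u_{i+1}=S^*(y-Su_i)+(\xi_i+\xi_{i+1})/\sqrt2,\qquad u_0=(\xi_{-1}+\xi_0)/\sqrt2 .$$

A direct recursion shows that $u_m$ has the law in Proposition 2.2(3) with $q=(-\lambda)^m$. This scheme therefore attains the thresholds of Theorem 2.4 for even $k$.

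## 3. Computational Cost in Large Nominal Dimension

We now take $d<\infty$ and let $d$ grow. Subsection 3.1 counts particles for a fixed number of solves, and subsection 3.2 counts solves for a single accurate draw. A *randomly oriented* $S$ is one of the form (2.1) with $U,V$ independent and Haar distributed.

### 3.1 Spectral Cascade

Let $\lambda_j=j^{-\beta}$ for $j\le d$, with $\beta>0$. When $\beta<1$, the prior has $\log\rho$ of order $d^{1-\beta}$ [1, Table 1].

**Theorem 3.1.**

1. *Fix $k$ and either problem, let $p$ be as in Theorem 2.4, and suppose $\beta p<1$. Some $k$-solve sampler has $\mathbb E\log\rho\le Cd^{1-\beta p}$ for every $S$. For randomly oriented $S$, every $k$-solve sampler has $\log\rho\ge cd^{1-\beta p}$ with probability tending to one.*

2. *In the full problem, suppose $\beta(2m+1)<1$. Then*
$$\tau_m\sim\frac{d^{\,1-\beta(2m+1)}}{1-\beta(2m+1)}\left(\frac{\beta^m\,m!}{\prod_{i=1}^m\bigl(1-\beta(m+i)\bigr)}\right)^2. \tag{3.1}$$
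*Moreover, the following hold for each $\delta>0$.*

   *(a) If $\log N\ge(\frac12+\delta)\tau_m$, some $2m$-solve sampler gives $\mathbb E|\mu^N(\phi)-\mu(\phi)|\to0$, uniformly over $S$ and $|\phi|\le1$.*

   *(b) If $\log N\le(\frac12-\delta)\tau_m$ and $S$ is randomly oriented, there is a set $E$, depending on $(U,V,y)$, with $\mathbb E\mu(E)\to1$ and the following property. For any $N$ particles, each produced by a $2m$-solve sampler, the probability that one of them lies in $E$ tends to zero.*

The particles in (b) need not be independent. Any weighting of them assigns mass zero to a set that carries almost all of the posterior.

### 3.2 Bounded Condition Number

Now suppose only that $I\le I+A\le\kappa I$, with $\kappa>1$ fixed. Put

$$\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad k^*=\frac{\log d}{\omega}\ \text{ (full problem)},\qquad k^*=\frac{\log d}{2\omega}\ \text{ (centred problem)}.$$

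**Theorem 3.2.** *If $k-k^*\to\infty$, there is a $k$-solve sampler, using only knowledge of $\kappa$, with $\mathbb E\log\rho\to0$ uniformly in $S$. In particular $\mathbb E\,d_{\rm TV}(\mu,\pi)\to0$.*

*Conversely, there is a random $S$ with $\|A\|\le\kappa-1$ such that, if $k\le k^*-C_\kappa\log\log d$, every $k$-solve sampler has $\mathbb E\,d_{\rm TV}(\mu,\pi)\to1$.*

### 3.3 Discussion and Connection to Literature

The proof of Theorem 3.1(2a) is the truncation argument of [5]. The new content is that the exponent $\tau_m/2$ is optimal among all proposals of the same cost.

A product with the precision $I+A$ can be simulated by two solves, and our centred sampler uses only such products. Theorem 3.2 therefore shows that the gradient query complexity of sampling a centred Gaussian, in the model of [6], is

$$(1+o(1))\frac{\log d}{4\omega}.$$

Here $1/(4\omega)\sim\sqrt\kappa/8$ for large $\kappa$. This supplies the constant left open by the bounds in [6, 13]. Those bounds also allow $\kappa$ to grow with $d$, which we do not consider.

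## 4. Conclusions

An infinite intrinsic dimension can be removed by a finite amount of work per particle precisely when some $\tau_m$ is finite. For compact $A$ this means membership of some Schatten class, and the class determines the number of solves exactly. In the algebraic cascade, below the threshold, $\tau_m$ gives the logarithm of the sample size to leading order.

Our lower bounds concern algorithms that learn the singular vectors of $S$ only through solves. They say nothing about methods that exploit a known diagonalization. Small noise limits, in which $k$ must grow with $\|A\|$, remain to be studied.

## 5. Supplementary Material

Throughout we use the coordinates $w=V^*u$ and write $(U^*y)_j=\sqrt{1+\lambda_j}\,z_j$. In the full problem $z$ is a white noise independent of $(U,V)$. In the centred problem $z=0$. Under $\mu$, the $w_j$ are independent with

$$w_j\sim N\Bigl(r_jz_j,\frac1{1+\lambda_j}\Bigr),\qquad r_j=\sqrt{\frac{\lambda_j}{1+\lambda_j}} .$$

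### 5.1 Proof of Proposition 2.2

*Part 1.* A polynomial that is nonnegative on $\mathbb R$ is a sum of two squares. Thus $v=P^2+\tilde P^2$, with both degrees at most $\lfloor k/2\rfloor$. Denote coefficients by subscripts. Let $m=\lceil k/2\rceil$ and $b_i=P_i\xi+\tilde P_i\tilde\xi$, with independent white noises $\xi,\tilde\xi$. Compute

$$x_m=b_m,\qquad x_i=S^*(Sx_{i+1}+a_iy)+b_i\quad(i=m-1,\dots,0).$$

Then $x_0=P(A)\xi+\tilde P(A)\tilde\xi+a(A)S^*y$ has law $\pi$. This takes $2m$ solves. If $k$ is odd, then $b_m=0$ and the first solve is unnecessary.

*Part 2.* Write $q_j=q(\lambda_j)$ and $h_j=h(\lambda_j)$. In the variables $\sqrt{1+\lambda_j}\,(w_j-r_jz_j)$,

$$\mu=\bigotimes_jN(0,1),\qquad \pi=\bigotimes_jN\bigl(-\sqrt{\lambda_j}\,q_jz_j,\ 1-h_j\bigr). \tag{5.1}$$

Gaussian integration gives

$$\rho=\prod_j\frac{1-h_j}{\sqrt{1-2h_j}}\exp\Bigl(\frac{\lambda_jq_j^2z_j^2}{1-2h_j}\Bigr).$$

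If the product is finite, the finite dimensional density ratios form a martingale bounded in $L^2(\pi)$, so the density exists. The logarithm of the $j$-th prefactor is $\frac12\log\bigl(1+h_j^2/(1-2h_j)\bigr)\le h_j^2$, and $1-2h_j\ge\frac12$. The bound follows.

*Part 3.* The function $h=-\lambda q^2$ is decreasing on $(-\infty,0]$, equals $1$ at $-1$, and is nonpositive on $[0,\infty)$. Hence $v=(1-h)/(1+\lambda)$ is a nonnegative polynomial of degree at most $2m$. Averaging the $j$-th factor of $\rho$ over $z_j$ gives $1+\lambda_jq_j^2$. ∎

### 5.2 Tools for the Lower Bounds

In this subsection $d<\infty$ and $S$ is randomly oriented. With $P$ ranging over real polynomials, call a function of $\lambda$ *admissible* if it belongs to one of the spaces

$$\mathcal P_{\rm even}=\{P:2\deg P\le k\},\qquad \mathcal P_{\rm odd}=\{\sqrt\lambda\,P:2\deg P+1\le k\},\qquad \mathcal P_{\rm data}=\sqrt{1+\lambda}\;\mathcal P_{\rm odd}.$$

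Each space includes the zero function.

**Lemma 5.1.** *For any $k$-solve sampler there are, on an extended probability space, independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{2k+1}$, independent of $z$, such that $w=V^*\hat u$ satisfies*

$$w_j=P_0(\lambda_j)z_j+\sum_{l=1}^{2k+1}P_l(\lambda_j)\zeta_{l,j}. \tag{5.2}$$

*Here $P_0\in\mathcal P_{\rm data}$, $k+1$ fixed members of the list $P_1,\dots,P_{2k+1}$ lie in $\mathcal P_{\rm even}$, and the other $k$ lie in $\mathcal P_{\rm odd}$. The functions $P_l$ are random and may depend on all the vectors.*

*Proof.* We reveal $U$ and $V$ gradually. After $t$ calls we know $z$, the seed, and the restrictions of $V$ and $U$ to subspaces $X_t$ and $Y_t$. This information determines all that the sampler has seen. Conditionally on it, $U$ and $V$ are independent and uniform subject to these restrictions. Initially $X_0=\{0\}$ and $Y_0=\operatorname{span}(U^*y)$.

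By invariance of Haar measure, this conditional description survives when we reveal the image or preimage of a known vector and enlarge the corresponding subspace.

Suppose that call $t$ asks for $Sx$. First reveal $V^*x$. Its component orthogonal to $X_{t-1}$ has known length and, if nonzero, a uniformly distributed direction. Multiply that direction by an independent $\chi$-distributed length and add an independent standard Gaussian vector in $X_{t-1}$. The result is a standard Gaussian vector $g_t$, independent of the past, with $V^*x\in X_{t-1}+\mathbb Rg_t$. If the component is zero, draw $g_t$ afresh.

Next reveal $U(\mathsf sV^*x)=Sx$, where $\mathsf s=\operatorname{diag}(\sqrt{\lambda_j})$. Then

$$X_t\subset X_{t-1}+\mathbb Rg_t,\qquad Y_t\subset Y_{t-1}+\mathsf sX_t .$$

An adjoint call exchanges the roles of $X$ and $Y$, and produces a vector $g_t'$. Whichever of $g_t,g_t'$ is unused is drawn afresh.

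By induction, $X_t$ lies in the span of the vectors $\mathsf s^ig_l$ with $i$ even, and $\mathsf s^ig_l'$ and $\mathsf s^iU^*y$ with $i$ odd, where $i,l\le t$. The same holds for $Y_t$ with the parities exchanged. Revealing $V^*\hat u$ adds one last vector $g_{k+1}$ and gives (5.2). ∎

The coefficients in (5.2) range over a space of dimension at most $D=(k+1)(k+2)$. In the centred problem we omit $P_0$.

**Three statistics.** Fix $I\subset\{1,\dots,d\}$, over which the following sums run. We write $\mathbb E_\mu$ for expectation over $z$ and $w\sim\mu$. We write $\mathbb E_P$ for expectation under (5.2) with *deterministic* functions $P_l$. In each case $n=\sum f_j^2$.

The orthogonal polynomials below are normalized to equal $1$ at $-1$. They exist when the measure has more atoms than the degree, as it does in all our applications. Their zeros lie in the convex hull of the atoms.

**(M)** *Full problem, $k\le2m$.* Let $q$ be the orthogonal polynomial of degree $m$ for $\sum\lambda_j\delta_{\lambda_j}$. Put

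$$f_j=r_jq(\lambda_j),\qquad T=\sum f_jz_jw_j .$$

Since $P_0=\sqrt{\lambda(1+\lambda)}\,a$ with $\deg a<m$, we have $\mathbb E_PT=\sum\lambda_jq(\lambda_j)a(\lambda_j)=0$. Since $(1-q)/(1+\lambda)$ also has degree less than $m$,

$$\mathbb E_\mu T=\sum\frac{\lambda_jq(\lambda_j)}{1+\lambda_j}=\sum\frac{\lambda_jq(\lambda_j)^2}{1+\lambda_j}=n .$$

The same argument gives $n=\sum r_j^2q(\lambda_j)\tilde q(\lambda_j)$ for every $\tilde q\in\mathcal Q_m$. By Cauchy–Schwarz, $n\le\tau_m$.

**(V)** *Centred problem, $k\le2m+1$.* Let $h$ be the orthogonal polynomial of degree $2m+1$ for $\sum\delta_{\lambda_j}$. Put

$$f_j=h(\lambda_j),\qquad T=\sum f_jw_j^2 .$$

The polynomial $\sum_lP_l^2$ has degree at most $2m+1$, and its coefficient of $\lambda^{2m+1}$ is nonnegative. The leading coefficient of $h$ is negative, so $\mathbb E_PT\le0$. As above,

$$\mathbb E_\mu T=\sum\frac{h(\lambda_j)^2}{1+\lambda_j}\ge\frac n{1+\Lambda}.$$

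**(F)** *Full problem, $k=1$, and $\lambda_j\le1$ on $I$.* Let $\bar\lambda$ be the average of the $\lambda_j$ over $I$. Put

$$f_j=\bar\lambda-\lambda_j,\qquad T=\sum f_j(w_j-r_jz_j)^2 .$$

Then $\mathbb E_\mu T-\mathbb E_PT=\sum(\lambda_j-\bar\lambda)\psi(\lambda_j)$, where

$$\psi(\lambda)=b_0+b_1\lambda+a^2\lambda(1+\lambda)-2a\lambda+\frac{\lambda-1}{1+\lambda}$$

for some scalars $a\in\mathbb R$ and $b_0,b_1\ge0$. Minimizing over $a$ gives

$$\psi'(\lambda)\ge\frac2{(1+\lambda)^2}-\frac1{1+2\lambda}\ge\frac1{12}\qquad(0\le\lambda\le1).$$

Hence the difference of expectations is at least $n/12$.

In all three cases we have shown that

$$\mathbb E_\mu T-\mathbb E_PT\ge\gamma n\quad\text{for every }P,\qquad \gamma=\min\{1/12,\ 1/(1+\Lambda)\}. \tag{5.3}$$

The sampler chooses $P$ after seeing the Gaussian vectors, so we need a deviation bound that is uniform in $P$. We use Bernstein's inequality [16, Theorem 2.8.2] in the following form. If $(g_j,g_j')$ are independent pairs, each jointly Gaussian and centred with variances at most one, then

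$$\mathbb P\Bigl(\Bigl|\sum_j\alpha_j\bigl(g_jg_j'-\mathbb Eg_jg_j'\bigr)\Bigr|\ge x\Bigr)\le2\exp\Bigl(-c\min\Bigl\{\frac{x^2}{\|\alpha\|_2^2},\frac x{\|\alpha\|_\infty}\Bigr\}\Bigr). \tag{5.4}$$

**Lemma 5.2.** *In any of the three cases, suppose that $|f_j|\le F$. Let $J\subset I$ be nonempty and $\Theta\ge1$, and suppose that every admissible $P$ satisfies*

$$\max_{j\in I}P(\lambda_j)^2\le\frac\Theta{|J|}\sum_{j\in J}P(\lambda_j)^2. \tag{5.5}$$

*Define*

$$E=\Bigl\{\sum_{j\in J}w_j^2\le2|J|,\quad T\ge\mathbb E_\mu T-\gamma n/2\Bigr\}.$$

*Then every $k$-solve sampler satisfies*

$$\mathbb E\mu(E^c)+\mathbb E\pi(E)\le CD^2\Bigl(e^{-c|J|/(D^2\Theta)}+e^{-cn/(D^2\Theta^2)}\Bigr),$$

*where $c,C$ depend only on $\Lambda$ and $F$.*

*Proof.* Under $\mathbb E_\mu$, each $w_j$ is centred with variance at most one. So (5.4) gives $\mathbb E\mu(E^c)\le2e^{-c|J|}+2e^{-cn}$.

For the sampler, restrict the admissible spaces to $I$. Choose bases that are orthonormal for the average over $J$. By (5.5) this is possible, and the basis functions are bounded by $\sqrt\Theta$ on $I$. Then (5.2) reads

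$$w_j=\sum_{b}\theta_bX_{b,j},\qquad j\in I,$$

with at most $D$ random coefficients $\theta_b$. Each $X_{b,j}$ is a basis function at $\lambda_j$ times the $j$-th entry of one of the Gaussian vectors.

The Gram matrix $G_{bb'}=|J|^{-1}\sum_JX_{b,j}X_{b',j}$ has the identity as its mean. Each entry is a sum as in (5.4), with $\|\alpha\|_1\le1$ and $\|\alpha\|_\infty\le\Theta/|J|$. Outside an event of probability $2D^2e^{-c|J|/(D^2\Theta)}$, all entries are within $1/(2D)$ of their means. In that case $\theta^*G\theta\ge|\theta|^2/2$, so $\hat u\in E$ forces $|\theta|\le2$.

Next, $T-\mathbb E_PT$ is a polynomial of degree at most two in $\theta$. Its at most $(D+1)^2$ coefficients are centred sums as in (5.4), with $|\alpha_j|\le2\Theta|f_j|$. When $|\theta|\le2$, the monomials have absolute sum at most $5(D+1)$. Therefore

$$\sup_{|\theta|\le2}|T-\mathbb E_PT|<\gamma n/2$$

outside an event of probability $CD^2e^{-cn/(D^2\Theta^2)}$. By (5.3), $\hat u\notin E$ outside these two events. ∎

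### 5.3 Proofs for Section 2

**Sufficiency.** For Theorem 2.3, apply Proposition 2.2(3). For Theorem 2.4, apply Proposition 2.2(2) with

$$q=(-\lambda)^{\lceil k/2\rceil},\qquad h=-\lambda^{2\lfloor k/2\rfloor+1}.$$

The corresponding $v$ is nonnegative on $\mathbb R$, and

$$\mathbb E\log\rho\le\operatorname{Tr}A^{4\lfloor k/2\rfloor+2}+2\operatorname{Tr}A^{2\lceil k/2\rceil+1}. \tag{5.6}$$

The last term is absent in the centred problem.

**Failure.** We first select a statistic. Its weights $f_j$ are the values at $\lambda_j$ of a function $f$ in a finite dimensional *test space*.

- *Theorem 2.3.* Use (M), with test space $\{\sqrt{\lambda/(1+\lambda)}\,P:\deg P\le m\}$. If $\tau_m=\infty$, then $\sum_j\lambda_jP(\lambda_j)^2=\infty$ for every nonzero $P$ of degree at most $m$. Indeed, the factors of $P$ with zeros outside $[0,\infty)$ are bounded away from zero on $[0,\Lambda]$. Deleting them leaves a multiple of an element of $\mathcal Q_m$.
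- *Theorem 2.4, full problem, $k\ne1$.* Put $m=\lceil k/2\rceil$, so that $p=2m+1$. Every $q\in\mathcal Q_m$ satisfies $|q(\lambda)|\ge c\lambda^m$ near zero. Thus $\operatorname{Tr}A^p=\infty$ gives $\tau_m=\infty$, and the previous case applies.
- *Theorem 2.4, centred problem.* Use (V) with $m=\lfloor k/2\rfloor$. The test space consists of the polynomials of degree at most $2m+1=p/2$.
- *Theorem 2.4, full problem, $k=1$.* Use (F), with the affine functions as test space. Set aside the finitely many initial indices needed to ensure $\lambda_j\le1$ thereafter.

In each case, no nonzero admissible function or test function is square summable along the spectrum. In the last two cases this is because its square is at least $c\lambda^p$ near zero.

Compactness of the unit sphere and monotonicity of the partial sums now give the following fact. For every $j_0$ and $\varepsilon>0$, and all sufficiently large $j_1$,

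$$\sup_{[0,\Lambda]}P^2\le\varepsilon\sum_{j_0<j\le j_1}P(\lambda_j)^2 \tag{5.7}$$

for all admissible functions and test functions $P$.

Given $j_0$, choose $J=(j_0,j_1]$ so that (5.7) holds with $\varepsilon$ small. Then (5.5) holds with $\Theta=\varepsilon|J|$ for *every* $I\supset J$, and $|J|/\Theta=1/\varepsilon$.

Next choose $I=(j_0,j_2]$. The norm $\sup_{[0,\Lambda]}|f|$ is bounded above and below independently of $I$. The upper bound follows from the location of the zeros. The lower bound follows from the normalization at $-1$, or from the unit slope in case (F). So (5.7) shows that $n\to\infty$ as $j_2\to\infty$, while $\Theta$ stays fixed. The bound in Lemma 5.2 can therefore be made arbitrarily small.

Repeating this construction, divide the indices into consecutive finite blocks, with bound at most $2^{-b}$ on block $b$. Let $S$ be block diagonal, with independent randomly oriented blocks. On any indices set aside, let $S$ be diagonal. The posterior factorizes over the blocks.

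Given any $k$-solve sampler, the $b$-th block of its output is a $k$-solve sampler for the $b$-th problem. The operators and data of the other blocks simply form part of its seed. Lemma 5.2 therefore supplies sets $E_b$ with

$$\sum_b\bigl(\mathbb E\mu(E_b^c)+\mathbb E\pi(E_b)\bigr)<\infty .$$

By the Borel–Cantelli lemma, almost surely $\mu(\liminf E_b)=1$ and $\pi(\liminf E_b)=0$. This proves Theorems 2.3 and 2.4. ∎

### 5.4 Proofs for Section 3

**Proof of Theorem 3.1, part 1.** The upper bound is (5.6).

For the lower bound, fix $\varepsilon\in(0,1)$ and take $I=J=(\varepsilon d,d]$. The empirical measure of the points $d^\beta\lambda_j$, $j\in I$, converges to a measure with a density on $[1,\varepsilon^{-\beta}]$. By equivalence of norms on polynomials of bounded degree, (5.5) holds with $\Theta=O(1)$, and $\max f_j^2\le Cn/d$.

Use the statistic selected in subsection 5.3. Its polynomial has zeros of size $O(d^{-\beta})$, and so has leading coefficient $\pm1+o(1)$. Rescaling gives $n\asymp d^{1-\beta p}$ in each of the three cases. Lemma 5.2 then yields

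$$\mathbb E\mu(E^c)+\mathbb E\pi(E)\le Ce^{-cn}.$$

Markov's inequality and the Cauchy–Schwarz bound $\rho\ge\mu(E)^2/\pi(E)$ finish the proof.

**Proof of (3.1).** Let $L_\varepsilon$ be the minimum of

$$\int_\varepsilon^1x^{-\beta}P(x^{-\beta})^2\,dx$$

over monic $P$ of degree $m$. This is a ratio of Gram determinants, so $L_\varepsilon\to L_0$ as $\varepsilon\to0$. The rescaling above, in case (M), gives

$$\tau_m\ge n\sim L_\varepsilon\,d^{1-\beta(2m+1)}. \tag{5.8}$$

Conversely, the minimizer $P$ for $\varepsilon=0$ is an orthogonal polynomial with zeros in $[1,\infty)$. Take $q(\lambda)=P(d^\beta\lambda)/P(-d^\beta)\in\mathcal Q_m$. The resulting Riemann sums converge, because the integrand is at most $Cx^{-\beta(2m+1)}$. Hence $\tau_m\le(L_0+o(1))\,d^{1-\beta(2m+1)}$.

Finally, for distinct exponents greater than $-\frac12$, the squared distance in $L^2(0,1)$ from $x^{\nu}$ to the span of the $x^{\nu_i}$ is

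$$\frac1{2\nu+1}\prod_i\Bigl(\frac{\nu-\nu_i}{\nu+\nu_i+1}\Bigr)^2,$$

by the classical Müntz formula [17]. Taking $\nu=-\beta(m+\frac12)$ and $\nu_i=-\beta(i+\frac12)$ for $0\le i<m$ evaluates $L_0$ and gives (3.1).

**Proof of part 2(a).** Use Proposition 2.2(3) with a $q$ for which $x_j=\lambda_jq(\lambda_j)^2$ satisfies $\sum x_j\le\tau_m+1$. Let $g=d\mu/d\pi$. By (5.1), under $\mathbb E_\mu$ the variable $\log g$ has mean $\frac12\sum\log(1+x_j)$ and variance $\sum x_j/(1+x_j)$. With $G=e^{(1+\delta)\tau_m/2}$, Chebyshev's inequality gives $\mathbb E\mu(g>G)\to0$.

Let $\pi^N$ be the empirical measure of the particles. For $|\phi|\le1$,

$$|\mu^N(\phi)-\mu(\phi)|\le|\pi^N(g\phi)-\mu(\phi)|+|\pi^N(g)-1| .$$

Splitting each term according to whether $g\le G$ bounds the expectation by $2\sqrt{G/N}+4\,\mathbb E\mu(g>G)$. This tends to zero.

**Proof of part 2(b).** Keep $I=J=(\varepsilon d,d]$ and the statistic (M), with $\varepsilon$ small. Note that $n\to\infty$ and $n=o(d)$. Define

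$$E=\Bigl\{\sum_Iw_j^2\le2|I|,\quad\sum_If_j^2w_j^2\le(1+\varepsilon)n,\quad T\ge(1-\varepsilon)n\Bigr\}.$$

Since $\max f_j^2\le Cn/d$, Chebyshev's inequality gives $\mathbb E\mu(E)\to1$.

Write $|P|_j^2=\sum_{l\ge0}P_l(\lambda_j)^2$, and use the coefficients $\theta$ from the proof of Lemma 5.2. By (5.4), the following hold outside an event of probability $Ce^{-cd}$.

- If $\hat u\in E$, then $|\theta|\le2$.
- Uniformly over $|\theta|\le2$, both $\sum f_j^2w_j^2$ and $\sum f_j^2z_j^2|P|_j^2$ are within $\varepsilon n$ of $\sum f_j^2|P|_j^2$.

Outside that event, $\hat u\in E$ therefore implies

$$\sum f_j^2z_j^2|P|_j^2\le(1+3\varepsilon)n. \tag{5.9}$$

Split $T=T_0+T_1$, where $T_0=\sum f_jP_0(\lambda_j)z_j^2$. For each fixed $P_0$, the variable $T_0$ is centred. The event

$$Z=\Bigl\{\sup_{|\theta|\le2}|T_0|\le\varepsilon n\Bigr\}$$

depends only on $z$, and $\mathbb P(Z)\to1$ by (5.4).

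Given $z$, we have $T_1=\langle\theta,W\rangle$ for a centred Gaussian vector $W$ of dimension at most $D$. If $M$ is its covariance, then $\theta^*M\theta$ is at most the left side of (5.9). By Cauchy–Schwarz, $T_1^2\le(\theta^*M\theta)\,\chi$, where $\chi=W^*M^{+}W$ and $M^+$ is the pseudoinverse. The variable $\chi$ is chi-squared with at most $D$ degrees of freedom. Consequently

$$\mathbb P(\{\hat u\in E\}\cap Z)\le\mathbb P\Bigl(\chi\ge\frac{(1-2\varepsilon)^2}{1+3\varepsilon}\,n\Bigr)+Ce^{-cd}\le e^{-(1/2-4\varepsilon)n}$$

for small $\varepsilon$ and large $d$. By (5.8) and (3.1), $n/\tau_m\to L_\varepsilon/L_0$. Choose $\varepsilon$ small in terms of $\delta$, take a union bound over the $N$ particles, and add $\mathbb P(Z^c)$ once. ∎

**Proof of Theorem 3.2.** Put $\Lambda=\kappa-1$. Then $\sinh(\omega/2)=\Lambda^{-1/2}$ and $\cosh\omega=1+2/\Lambda$. With $\mathsf T_l$ the Chebyshev polynomials, define

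$$q(\lambda)=\frac{(-1)^m\,\mathsf T_{2m+1}(\sqrt{\lambda/\Lambda})}{\sqrt\lambda\,\sinh((m+\frac12)\omega)},\qquad h(\lambda)=\frac{\mathsf T_{2m+1}(1-2\lambda/\Lambda)}{\cosh((2m+1)\omega)} .$$

Both are polynomials equal to $1$ at $-1$, and $q\in\mathcal Q_m$.

*Upper bounds.* Let $m=\lfloor k/2\rfloor$. In the full problem, Proposition 2.2(3) and Jensen's inequality give

$$\mathbb E\log\rho\le\frac d{\sinh^2((m+\frac12)\omega)}\le Cde^{-k\omega}.$$

In the centred problem, $h>1$ on $(-\infty,-1)$ and $h<1$ on $(-1,\infty)$. So $v=(1-h)/(1+\lambda)$ is nonnegative on $\mathbb R$. For large $m$ we have $|h|\le\frac14$ on $[0,\Lambda]$, and Proposition 2.2(2) gives

$$\log\rho\le\frac d{\cosh^2((2m+1)\omega)}\le Cde^{-2k\omega}.$$

Both bounds tend to zero when $k-k^*\to\infty$. Pinsker's inequality gives $d_{\rm TV}^2\le\frac12\log\rho$.

*Lower bounds.* Increasing $k$ by one if necessary, assume $k=2m$. Let $S$ be randomly oriented with spectrum

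$$\lambda_j=\Lambda\cos^2t_j,\qquad t_j=\frac{(2j-1)\pi}{4d},\qquad j=1,\dots,d,$$

and take $I=J=\{1,\dots,d\}$. We have $\sum_j\cos(2lt_j)=0$ for $0<l<2d$. Since $m=O(\log d)$, it follows that $q$ and $h$ are the orthogonal polynomials in (M) and (V). Their weights $f_j$ are bounded in terms of $\kappa$, and

$$n\ge c\,de^{-k\omega}\ \text{ in case (M)},\qquad n\ge c\,de^{-2k\omega}\ \text{ in case (V)}.$$

For admissible $P$, the function $P(\Lambda\cos^2t)^2$ is a nonnegative cosine polynomial in $2t$ of degree at most $k+1$. Its constant coefficient is its average over the nodes. Every other coefficient is at most twice as large in modulus. Hence (5.5) holds with $\Theta=2k+3$.

Thus $D^2\Theta^2=O(\log^6d)$. If $k\le k^*-C_\kappa\log\log d$ with $C_\kappa$ large, then $n\ge\log^7d$, and the bound in Lemma 5.2 tends to zero. Since $d_{\rm TV}(\mu,\pi)\ge1-\mu(E^c)-\pi(E)$, the proof is complete. ∎
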